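# Distribution-Free Mixed Bundling

Claude

*Autonomous unpublished manuscript*

**Abstract.** ***Problem definition:*** A seller offers $n$ products to a customer with independent, additive valuations. She knows only the mean and variance of each valuation, and each mean exceeds the product's marginal cost. We ask how much profit she can guarantee with any selling mechanism. ***Academic/practical relevance:*** Existing guarantees for this problem concern particular bundling schemes. Independence makes the set of possible distributions nonconvex, which obstructs the usual duality arguments. ***Methodology:*** We combine incentive constraints along chains of customer types with a multiscale design of return options. ***Results:*** For every $n$ and all means, variances, and costs, we determine up to universal constant factors both the maximin profit and its shortfall from the total mean margin. An explicit deterministic menu attains the order of the shortfall, even against randomized mechanisms. We find the exact leading constants in two limits: a fixed catalog with vanishing variances, and a growing catalog with parameters in a fixed positive range. In the first limit, the shortfall of the best clustered bundling is $n^{1/3}$ times that of the best deterministic menu for identical products, and up to $n^{2/3}$ times in general. In the second, one bundle price is optimal to leading order. ***Managerial implications:*** A seller with accurate estimates should discount the bundle but let customers drop individual products, so that one disappointing product does not cost her the whole sale.

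**Keywords:** pricing • robust optimization • mixed bundling • mechanism design • performance guarantee

## 1. Introduction

We study how to sell many products when all that is known about each is the mean and variance of the customer's valuation. Chen et al. (2022) solve the posted-price problem for one product in closed form and formulate the multiproduct problem with independent valuations. For the latter, they compare separate sales with pure bundling and propose two heuristics: offering either a single product or the whole bundle, and partitioning the products into separately priced clusters. Their analysis leaves open what the best mechanism can guarantee, and therefore whether any of these schemes is the right one.

We answer this question up to universal constant factors. If valuations equaled their means, the seller would earn the total mean margin $M$. We call the gap between $M$ and a mechanism's worst-case profit its *loss*. The loss is a demanding measure. When variances are small or the catalog is large, many schemes earn nearly $M$, and a constant-factor guarantee on profit cannot tell them apart.

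The optimal loss has two sources. One valuation may fall far below its mean, or many valuations may each fall a little. A bundle pools the second risk but magnifies the first, because one bad valuation can make the customer reject everything. Separate sales contain the first risk but pool nothing. We show that a bundle with suitably priced return options handles both, and that no mechanism does better by more than a constant factor.

### 1.1. Contributions

First, we give explicit quantities $J$ and $G$, one for each risk, such that the optimal loss lies between $(J+G)/27$ and $26(J+G)$ in every instance (Theorem 1). The lower bound covers all randomized mechanisms. The upper bound comes from a deterministic menu with submodular prices.

Second, we find the leading constants when variances vanish (Theorem 2 and Corollary 1) and when a catalog with bounded parameters grows (Theorem 3). In the former limit, every partition of two or more products into bundles is strictly suboptimal.

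Third, we determine the maximin profit itself up to universal constants (Theorem 4), which is the relevant measure when valuations are highly dispersed. With zero costs, we do the same for the best guaranteed fraction of the full-information profit (Theorem 5).

## 2. Literature Review

Our work belongs to the stream on robust multiproduct pricing. Carroll (2017) shows that separate sales are maximin optimal when marginals are known and dependence is arbitrary. Che and Zhong (2025) show that selling groups of products as randomly priced bundles is optimal when the seller knows the means and the dispersion of each group's total value. Deb and Roesler (2024) obtain pure bundling for exchangeable priors when the customer's information is unknown. The worst cases in these papers are strongly dependent, which our model rules out. For one product, Carrasco et al. (2018) find the optimal randomized mechanism under moment information.

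The papers closest to ours keep independence. Chen et al. (2022) apply the one-sided Chebyshev inequality to the bundle's value, which gives a loss of order $n^{2/3}$ for $n$ comparable products. Giannakopoulos et al. (2023) bound the robust approximation ratio of randomized separate sales and bundling, with a matching lower bound for worst-case means given the coefficients of variation. In contrast, our bounds match in every instance. Van Eck et al. (2025) replace the variance with the mean absolute deviation and show that bundling attains the optimal revenue per product as $n\to\infty$. Li and Prokhorov (2024, corollary 3) state that mixed bundling has no worst-case advantage over pure bundling under independence. Our Corollary 1 shows that this fails already for two identical products with small variances.

In a Bayesian model with a fixed catalog, Frick et al. (2024) show that pure bundling approaches the first best as fast as the optimal mechanism when the seller's information becomes precise. Theorem 3 is a large-catalog counterpart of their result. Corollary 1 shows that the conclusion is different when precision means only a small variance.

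Our menu builds on two-part tariffs (Armstrong 1999), bundle-size pricing (Chu et al. 2011), and bundling with disposal for cost (Ma and Simchi-Levi 2015). The distinction between one large deviation and many small ones is classical (Fuk and Nagaev 1971). Our function $K$ is a weighted version of the interpolation functional used by Montgomery-Smith (1990), and summing over scales is in the spirit of Dudley (1967). The proof of Theorem 4 adapts the decompositions of Li and Yao (2013), Babaioff et al. (2014), and Hart and Nisan (2017).

## 3. The Model

Product $i\in[n]$ has marginal cost $c_i\ge0$. The customer's valuations $V_i\ge0$ are independent, with means $\mu_i>c_i$ and standard deviations $\sigma_i>0$. Let $\mathscr F$ be the class of all such joint distributions. Write $m_i=\mu_i-c_i$ and $\beta_i=\sigma_i^2/m_i$. For $S\subseteq[n]$, let

$$m(S)=\sum_{i\in S}m_i,\qquad \mu(S)=\sum_{i\in S}\mu_i,\qquad \sigma(S)=\Big(\sum_{i\in S}\sigma_i^2\Big)^{1/2}.$$

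Set $M=m([n])$ and $\sigma=\sigma([n])$.

A *mechanism* measurably assigns to each $v\in\mathbb R_+^n$ allocation probabilities $x(v)\in[0,1]^n$ and a payment $t(v)\in\mathbb R$, such that

$$x(v)\cdot v-t(v)\ge\max\{0,\;x(v')\cdot v-t(v')\}\quad\text{for all }v,v'.$$

Its profit is $\pi(v)=t(v)-c\cdot x(v)$. It is *deterministic* if $x(v)\in\{0,1\}^n$ for all $v$. Every menu of bundle prices gives a deterministic mechanism. The guarantees for our menus hold however the customer breaks ties.

### 3.1. The Maximin Profit Criterion

The loss of a mechanism is $M-\inf_{F\in\mathscr F}\mathsf E_F[\pi(V)]$. Let $L^*$ be the infimum of the loss over all mechanisms, and let $L^d$ be the infimum over deterministic ones. The maximin profit is $\Pi^*=M-L^*$. Define

$$J=\min_{b\ge0}\{b+Q(b)\},\qquad Q(b)=\sum_{i=1}^n\frac{m_i\sigma_i^2}{\sigma_i^2+b^2},$$

$$G=\int_0^\infty K(s)\,ds,\qquad K(s)=\min_{S\subseteq[n]}\big\{\sigma(S)+e^{-s^2/2}\,m(S^c)\big\}.$$

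The quantity $J$ describes a seller who pays a single discount $b$ and loses a product only when that product's own valuation falls by $b$. The quantity $G$ describes pooling. At each risk level $e^{-s^2/2}$, a product is either pooled at the cost of its contribution to the standard deviation or left exposed to that risk.

Both are easy to evaluate. Since $\sigma(S)=\inf_{a>0}\{a/2+\sigma^2(S)/(2a)\}$, the minimum in $K(s)$ is attained by one of the $n+1$ initial segments of the products sorted by increasing $\beta_i$.

**Theorem 1** (Optimal Distribution-Free Loss). *For every $n$ and all $(c_i,\mu_i,\sigma_i)_{i\in[n]}$ as above,*

$$\frac{J+G}{27}\le L^*\le L^d\le 26\,(J+G).$$

*The upper bound is achieved by the menu in Section 4.1.*

Theorem 1 places no restriction on how different the products are. It also shows that lotteries can reduce the loss by at most a constant factor.

For identical products, $K(s)=\min\{\sigma,Me^{-s^2/2}\}$. When $\sigma\le M$, the optimal loss is therefore of order

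$$(m_1\sigma^2)^{1/3}+\sigma\sqrt{\ln(eM/\sigma)}.$$

The bundle guarantee of Chen et al. (2022) corresponds to a loss of order $(M\sigma^2)^{1/3}$. The first term above has the margin of one product in place of the margin of the whole catalog. All proofs are in the appendix.

## 4. Multiproduct Robust Pricing

### 4.1. Tiered Bundling with Returns

The menu has parameters $h\ge0$, $b\ge G$, and $\lambda\ge2$.

**Tiers.** For $j\ge1$, let $b_j=2^{1-j}b$. Let $s_j>0$ be the unique solution of $K(s_j)=b_js_j$, and let $S_j$ attain $K(s_j)$. Put

$$Z_j=S_1\cap\dots\cap S_j,\qquad C_j=Z_j\setminus Z_{j+1}.$$

We have $s_j\to\infty$, and only the empty set attains $K(s)$ for large $s$. Hence there is a last nonempty set $Z_N$. The seller offers the products in $Z=Z_1$, which the *tiers* $C_1,\dots,C_N$ partition. If $Z_1$ is empty, she offers nothing.

**Plans.** Set $\Delta_1=h$ and

$$d_j=b_j\big(s_j^2+\tfrac12s_{j+1}^2+\lambda j\big)\quad(1\le j\le N),\qquad \Delta_j=b_j\big(\tfrac12s_j^2+\lambda j\big)\quad(2\le j\le N),$$

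$$D_j=\sum_{k=1}^Nd_k+\sum_{k=j+1}^N\Delta_k\quad(0\le j\le N).$$

Each product is listed at its mean valuation. A customer who keeps all of $Z$ receives the rebate $D_0$. Otherwise he picks a plan $j\ge1$ and receives the smaller rebate $D_j$. Under plan $j$, he may return any product of tier $k$ for its list price less a fee $b_{\min\{j,k\}}$. If $k\le j$, he may instead return the whole tier for one fee $d_k$. Returns occur at the time of purchase, so returned products are never produced.

**Prices.** Formally, for $A\subseteq C_k$, let

$$\psi_{jk}(A)=\begin{cases}\min\{b_k|C_k|,\,d_k\}&\text{if }k\le j\text{ and }A=C_k,\\ b_{\min\{j,k\}}|A|&\text{otherwise.}\end{cases}$$

For a returned set $R\subseteq Z$, let $f_j(R)=D_j-\sum_k\psi_{jk}(R\cap C_k)$. Let $f(\emptyset)=D_0$, and let $f(R)=\max_{1\le j\le N}f_j(R)$ for $R\ne\emptyset$. The price of $S\subseteq Z$ is

$$p(S)=\mu(S)-f(Z\setminus S)+f(Z).$$

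The last term makes $p(\emptyset)=0$.

**Proposition 1** (Performance Guarantee). *The price function $p$ is submodular. For every $F\in\mathscr F$,*

$$M-\mathsf E_F[\pi(V)]\le h+\sum_{i=1}^nm_i\,\mathsf P(V_i\le\mu_i-h)+12G+7\lambda b+\Big(\frac{G^2}{b^2}+10e^{-\lambda}\Big)Q(b).\tag{1}$$

By submodularity, a customer gains nothing by splitting his order into disjoint purchases. The menu is thus a mixed bundling scheme in the sense of Chen et al. (2022).

The plans resolve a conflict. Low return fees are needed so that several moderate disappointments do not drive the customer away, but low fees also invite returns. A later plan offers lower fees in exchange for a smaller rebate. It appeals only to a customer with several disappointments at once, and independence makes such customers rare.

### 4.2. Small Variances: Mixed vs. Clustered Bundling

When the risk from a single product dominates, the menu is optimal to leading order. Let $\alpha=(4/9)^{1/3}\approx0.763$.

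**Theorem 2** (Sharp Constants). *There is a universal constant $c_0$ such that, whenever $G\le J$,*

$$|L^d-J|\le c_0\,G^{1/3}J^{2/3}\qquad\text{and}\qquad|L^*-\alpha J|\le c_0\,G^{1/3}J^{2/3}.$$

*The upper bounds are achieved by the menu in Section 4.1, with $h$ fixed in the first case and drawn at random in the second.*

Recall that *clustered bundling* partitions the products, prices each cluster, and lets the customer buy any of the clusters. It includes separate sales and pure bundling. We write $\sim$ when a ratio tends to one.

**Corollary 1** (Small Variances). *Fix $n$, the means, and the costs. Let $\sigma_i=\epsilon\bar\sigma_i$ with $\epsilon\to0$.*

(a) *We have $L^d\sim\big(\frac{27}{4}\sum_im_i\sigma_i^2\big)^{1/3}$ and $L^*\sim\big(3\sum_im_i\sigma_i^2\big)^{1/3}$.*

(b) *For a given partition into clusters $C$, the least loss of clustered bundling is asymptotic to $\sum_C\big(\frac{27}{4}m(C)\sigma^2(C)\big)^{1/3}$.*

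(c) *For $n\ge2$, the loss of the best clustered bundling divided by $L^d$ tends to a limit in $(1,n^{2/3}]$. The limit is $n^{1/3}$ for identical products. It is $n^{2/3}$ when $m_i=n^{3i}$ and $\bar\sigma_i^2=1/m_i$.*

(d) *For $n\ge2$ identical products, every menu that lets the customer buy only a single product or the whole bundle loses at least $\big((n-1)^{1/3}-o(1)\big)L^d$.*

For identical products, the losses of separate sales, pure bundling, and the best deterministic menu are thus in the proportion $n:n^{2/3}:n^{1/3}$. Part (d) indicates which options matter. The valuable additions to the pure bundle are the bundles that omit few products.

### 4.3. Large Catalogs

When no product is significant on its own, the risk from many small deviations dominates.

**Theorem 3** (Large Bundle). *Fix $a\ge1$, and suppose that all $\mu_i$, $m_i$, and $\sigma_i$ lie in $[1/a,a]$. As $n\to\infty$,*

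$$L^*\sim L^d\sim\sigma\sqrt{\ln n}.$$

*The pure bundle priced at $\mu([n])-\sigma\sqrt{\ln n}-(a/3)\ln n$ attains this loss to leading order.*

The optimal loss is therefore of order $\sqrt{n\ln n}$ rather than $n^{2/3}$, and no mechanism improves its leading constant.

### 4.4. Highly Dispersed Valuations

When $J+G$ is comparable to $M$, Theorem 1 says little about the profit that remains. Let $\Gamma>0$ solve

$$\Gamma=\sum_{i=1}^n\frac{m_i}{\ln(e+\beta_i/\Gamma)}.$$

The solution is unique because $\Gamma\ln(e+\beta_i/\Gamma)$ increases from $0$ to $\infty$.

**Theorem 4** (Maximin Profit). *In every instance, $\Gamma/44\le\Pi^*\le6\Gamma$. The lower bound is achieved by randomizing between separate sales at random prices and a two-part tariff.*

If $26(J+G)\le M/2$, the menu of Theorem 1 earns at least $\Pi^*/2$. Otherwise $L^*$ is at least a constant fraction of $M$, and the mechanism of Theorem 4 loses at most $M$. In every instance, one of the two mechanisms is therefore within universal constant factors of optimal in profit and in loss simultaneously.

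## 5. An Alternative Robust Criterion

Let $\mathrm{OPT}(F)$ be the optimal expected profit over all mechanisms when $F$ is known. Let $\rho^*$ be the supremum over mechanisms of $\inf_{F\in\mathscr F}\mathsf E_F[\pi(V)]/\mathrm{OPT}(F)$, so that $1-\rho^*$ is the minimax relative regret.

**Theorem 5** (Relative Performance). *If all costs are zero, then*

$$\max\Big\{\frac{\Gamma}{44M},\;1-\frac{26(J+G)}{M}\Big\}\le\rho^*\le\frac{6\Gamma}{M}.$$

This determines the order of $\rho^*$ in every zero-cost instance. It does not determine the order of $1-\rho^*$ when $\rho^*$ is close to one.

## 6. Concluding Remarks

We have determined the maximin profit and loss for independent products with known means and variances, up to universal constants. We have not found the exact optimum in a general finite instance. The constants in Theorems 1 and 4 are not tuned, and the comparisons in Corollary 1 are limits that may require very small variances. Natural next steps are to find the leading constant when $J$ and $G$ are comparable and to analyze relative regret with positive costs.

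## Appendix. Proofs

We use the one-sided Chebyshev inequality: if $Y$ has mean zero and variance $s^2$, then $\mathsf P(Y\ge b)\le s^2/(s^2+b^2)$ for $b\ge0$.

Let $B$ attain $K(0)$, and put

$$T=\sum_{i\in B}m_i\sigma_i^2,\qquad J_0=\inf_{b>0}\{b+T/b^2\}=(27T/4)^{1/3},\qquad H=(3T)^{1/3}=\alpha J_0.$$

Since $K(s)\ge e^{-s^2/2}K(0)$, we have $G\ge\sqrt{\pi/2}\,K(0)$. Also $T/(b+\sigma(B))^2\le Q(b)\le T/b^2+m(B^c)$ for $b>0$. Hence

$$K(0)=\sigma(B)+m(B^c)\le0.8G,\qquad J_0-\sigma(B)\le J\le J_0+m(B^c).\tag{2}$$

### A.1. Bounds for Every Mechanism

Fix a mechanism with loss $L$. Consider valuations $v\ge c$, and regard $x$ and $\pi$ as functions of $w=v-c\ge0$. Define

$$u(w)=x(w)\cdot w-\pi(w),\qquad z(w)=\mathbf 1-x(w),\qquad\ell(w)=\sum_iw_i-\pi(w)=u(w)+z(w)\cdot w.$$

Here $u\ge0$ is the customer's surplus, so $\ell\ge u\ge0$. The incentive constraints say that

$$u(w')\ge u(w)+x(w)\cdot(w'-w).\tag{3}$$

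Thus $u$ is convex and nondecreasing, with subgradient $x$. Write $\mathbf m=(m_i)_i$ and $\|y\|^2=\sum_iy_i^2/\sigma_i^2$. Call $W$ *admissible* if its coordinates are independent and nonnegative, with means $m_i$ and variances at most $\sigma_i^2$.

**Lemma 1.** *If $W$ is admissible, then $\mathsf E\,\ell(W)\le L$. In particular, $\ell(\mathbf m-y)\le Le^{\|y\|^2}$ whenever $0\le y\le\mathbf m$.*

*Proof.* Independently for each $i$, replace $W_i$ with probability $\epsilon$ by a nonnegative variable with mean $m_i$. Choose its variance so that the resulting variance is exactly $\sigma_i^2$. After adding $c$, the joint law is in $\mathscr F$. Since $\ell\ge0$, we get $L\ge(1-\epsilon)^n\mathsf E\,\ell(W)$. Let $\epsilon\to0$.

For the second claim, let $W_i=m_i-y_i$ with probability $\sigma_i^2/(\sigma_i^2+y_i^2)$, and let $W_i=m_i+\sigma_i^2/y_i$ otherwise. This vector is admissible, and $\mathsf P(W=\mathbf m-y)\ge e^{-\|y\|^2}$. ∎

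**Lemma 2.** $G\le7L$.

*Proof.* We first show that, for any $r,s>0$, there is a vector $y$ with

$$0\le y\le re^{-s^2/2}\mathbf m,\qquad\|y\|\le r,\qquad\sum_iy_i\ge\tfrac45rK(s).\tag{4}$$

Let $y_i=\min\{\theta\sigma_i^2,re^{-s^2/2}m_i\}$, where $\theta>0$ is chosen by continuity so that $\theta\sum_iy_i=r^2$. Then $\|y\|^2\le\theta\sum_iy_i=r^2$. Let $S=\{i:y_i=\theta\sigma_i^2\}$ and $q=\theta\sigma^2(S)/\sum_iy_i\in[0,1]$. Then

$$rK(s)\le r\sigma(S)+re^{-s^2/2}m(S^c)=(\sqrt q+1-q)\sum_iy_i\le\tfrac54\sum_iy_i.$$

Now fix $\delta>0$. For $k\ge1$, let $y^k$ satisfy (4) with $r=0.4\delta$ and $s=k\delta$. Put $w^k=\mathbf m-y^1-\dots-y^k$ and $w^0=\mathbf m$. Since $0.4\int_0^\infty e^{-s^2/2}ds<0.502$, we have $w^k\ge0.498\,\mathbf m$. Also $\|\mathbf m-w^k\|\le0.4k\delta$. Lemma 1 gives

$$z(w^k)\cdot y^k\le\frac{0.4\delta}{0.498}e^{-(k\delta)^2/2}\,\ell(w^k)\le\frac{0.4\delta}{0.498}e^{-0.34(k\delta)^2}L.$$

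By (3), $u(w^{k-1})-u(w^k)\ge0.32\,\delta K(k\delta)-z(w^k)\cdot y^k$. Sum over $k$, use $u\ge0$, and let $\delta\to0$. Since $\int_0^\infty e^{-0.34s^2}ds<1.52$, we obtain

$$L\ge u(\mathbf m)\ge0.32G-1.23L.\qquad∎$$

**Lemma 3.** $L\ge\alpha J-2G$.

*Proof.* By (2), it suffices to show that $L\ge H-\sqrt6\,\sigma(B)$. We may assume that $H>\sqrt6\,\sigma(B)$. Put $q=3\sigma^2(B)/H^2<1/2$ and $I=\{i\in B:m_i>H\}$.

Take independent variables $X_i$ as follows. For $i\in I$, let $X_i$ have density $3\sigma_i^2/H^3$ on $(0,H)$ and its remaining mass at zero. For $i\notin I$, let $X_i=0$. Put $w^0=\mathbf m+\mathsf EX$. Then $W=w^0-X$ is admissible, because $\mathsf EX_i^2\le\sigma_i^2$. Any set of coordinates of $X$ vanishes with probability at least $1-q$.

For $i\in I$ and $0<y<H$, we have $\ell(w^0-ye_i)\ge(m_i-H)\big(1-x_i(w^0-ye_i)\big)$, where $e_i$ is the $i$th unit vector. Moreover,

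$$\int_0^Hx_i(w^0-ye_i)\,dy=u(w^0)-u(w^0-He_i)\le u(w^0).$$

Keeping only the outcomes in which at most one $X_i$ is nonzero, we get

$$L\ge(1-q)\big[u(w^0)+\kappa\,(H-u(w^0))\big],\qquad\kappa=\frac3{H^3}\sum_{i\in I}(m_i-H)\sigma_i^2\in[1-q,1].$$

Hence $L\ge(1-q)^2H\ge H-6\sigma^2(B)/H\ge H-\sqrt6\,\sigma(B)$. ∎

**Lemma 4.** *If the mechanism is deterministic and $\xi>\sigma(B)$, then $L\ge J_0-2\xi-J_0\sigma^2(B)/\xi^2$.*

*Proof.* Let $h=u(\mathbf m)+\xi$ and $I=\{i\in B:m_i>h\}$. For $i\in I$, let $W_i$ take the values $m_i-h$ and $m_i+\sigma_i^2/h$ as in Lemma 1. For other $i$, let $W_i=m_i$. Let $w^0$ be the outcome in which no coordinate is low, and let $w^i$ be the outcome in which only $i$ is low. Then

$$\mathsf P(W=w^0)\ge1-\sigma^2(B)/\xi^2,\qquad\mathsf P(W=w^i)=\mathsf P(W=w^0)\,\sigma_i^2/h^2.$$

By (3), $u(\mathbf m)\le u(w^0)\le u(\mathbf m)+\sigma^2(B)/h<h$. If $x_i(w^i)=1$, then (3) would give $u(w^0)\ge h$. Hence $x_i(w^i)=0$ and $\ell(w^i)\ge m_i-h$. Therefore

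$$L\ge\Big(1-\frac{\sigma^2(B)}{\xi^2}\Big)\Big(h-\xi+\sum_{i\in I}(m_i-h)\frac{\sigma_i^2}{h^2}\Big).\tag{5}$$

The second factor is at least $h-\xi+T/h^2-\sigma^2(B)/h\ge J_0-2\xi$. ∎

### A.2. Proof of Proposition 1

**Step 1: Submodularity.** Each $\psi_{jk}$ is a concave function of $|A|$, so each $f_j$ is supermodular. For $j\le j'$, the difference $\psi_{jk}-\psi_{j'k}$ is nondecreasing in $A$, so $f_{j'}-f_j$ is nondecreasing in $R$. Let nonempty sets $R$ and $R'$ have best plans $j\le j'$. Then

$$f_{j'}(R\cup R')-f_{j'}(R')\ge f_{j'}(R)-f_{j'}(R\cap R')\ge f_j(R)-f_j(R\cap R').$$

Since $f\ge f_j$ for every $j$, this gives $f(R\cup R')+f(R\cap R')\ge f(R)+f(R')$. The inequality is trivial if either set is empty. Thus $p$ is submodular.

**Step 2: Sizes of the tiers and rebates.** By construction and (2),

$$\sigma(Z_j)\le b_js_j,\qquad m(C_j)\le m(S_{j+1}^c)\le0.8G\,e^{s_{j+1}^2/2}.\tag{6}$$

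Also $s_1=K(s_1)/b\le0.8$. Hence $\sigma(Z)\le0.8G$ and $m(Z^c)\le0.8e^{0.32}G\le1.2G$. This proves (1) if $Z$ is empty.

For $s>0$, let $j_0$ be the least index with $s_{j_0}\ge s$. Then

$$s\sum_{j:\,s_j\ge s}b_j\le2s_{j_0}b_{j_0}=2K(s_{j_0})\le2K(s).$$

Integrating over $s$ gives $\sum_jb_js_j^2\le4G$. Together with $b_j=2b_{j+1}$ and $\sum_jjb_j=4b$, this yields $D_0\le h+10G+7\lambda b$.

We have $f(R)\le D_0$ and $f(Z)\ge f_N(Z)\ge0$. A customer who returns $R$ therefore yields a profit of at least $m(Z)-m(R)-D_0$. It follows that

$$M-\mathsf E[\pi(V)]\le h+11.2G+7\lambda b+\mathsf E[m(R)].\tag{7}$$

**Step 3: The customer's choice.** Put $Y_i=\mu_i-V_i$. The customer chooses $R$ to maximize $\sum_{i\in R}Y_i+f(R)$. Let $g_j=\max_R\{\sum_{i\in R}Y_i+f_j(R)\}$. If $R\ne\emptyset$, let $j^*$ be the least plan attaining $f(R)$. Then $R$ is optimal within plan $j^*$, and $g_{j^*}\ge\max\{D_0,g_1,\dots,g_N\}$. Define the events

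$$E_j=\Big\{\sum_{l\in C_j}\min\{Y_l,b_j\}\ge d_j\Big\},\qquad E_j'=\Big\{\sum_{l\in Z_j}\min\{(Y_l-b_j)^+,b_j\}\ge\Delta_j\Big\}.$$

Outside $E_k$, returning tier $k$ for the fee $d_k$ is strictly worse than returning exactly its products with $Y_l\ge b_k$. This has three consequences.

1. If $i\in C_k$ is returned, then $E_k$ occurs or $Y_i\ge b_{\min\{j^*,k\}}\ge b_{j^*}$.
2. For $j\ge2$ and outside $E_j$, we have $g_j-g_{j-1}=-\Delta_j+\sum_{l\in Z_j}\min\{(Y_l-b_j)^+,b_j\}$. Thus $j^*=j$ implies $E_j\cup E_j'$.
3. Outside $E_1$, the event $j^*=1$ implies $\sum_{l\in Z}(Y_l-b)^+\ge h$. If also $Y_i\ge b$, then either $Y_i\ge h$ or $Y_l>b$ for some other $l\in Z$.

**Step 4: Probabilities.** For all real $y$,

$$e^{\min\{y,1\}}\le1+y+y^2,\qquad e^{\min\{(y-1)^+,1\}}\le1+y^2/2.$$

Apply these to $Y_l/b_j$, and use independence, (6), and Markov's inequality. This gives

$$\mathsf P(E_j)\le e^{-s_{j+1}^2/2-\lambda j}.$$

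Each summand in $E_j$ and $E_j'$ is at most $b_j$. Omitting the $i$th summand, if present, and repeating the argument gives, for every $i$,

$$\mathsf P(E_j\mid Y_i)\le e^{1-\lambda j}\quad(j\ge1),\qquad\mathsf P(E_j'\mid Y_i)\le e^{1-\lambda j}\quad(j\ge2).$$

The probability that $Y_l>b$ for some $l\in Z\setminus\{i\}$ is at most $G^2/b^2$, and this event is independent of $Y_i$. By Step 3, for $i\in C_k$,

$$\mathsf P(i\in R)\le\mathsf P(E_k)+\mathsf P(Y_i\ge h)+\Big(\frac{G^2}{b^2}+e^{1-\lambda}\Big)\mathsf P(Y_i\ge b)+\sum_{j\ge2}2e^{1-\lambda j}\,\mathsf P(Y_i\ge b_j).$$

Multiply by $m_i$ and sum over $i$. By (6), $\sum_km(C_k)\mathsf P(E_k)\le0.8G\sum_ke^{-2k}\le0.2G$. Also $\sum_im_i\mathsf P(Y_i\ge b_j)\le Q(b_j)\le4^{j-1}Q(b)$. Finally, for $\lambda\ge2$,

$$e^{1-\lambda}+\sum_{j\ge2}2\cdot4^{j-1}e^{1-\lambda j}\le10e^{-\lambda}.$$

Substituting into (7) proves (1). ∎

### A.3. Proofs of Theorems 1 and 2 and Corollary 1

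Let $h^*$ attain $J=h^*+Q(h^*)$. With $h=h^*$, the first two terms of (1) sum to at most $J$.

**Theorem 1.** Lemmas 2 and 3 give $J+G\le(15/\alpha+7)L\le27L$ for every mechanism. For the upper bound, take $h=h^*$, $b=\max\{h^*,G\}$, and $\lambda=2$. Then (1) is at most

$$J+26G+14h^*+2.4\,Q(h^*)\le15J+26G.\qquad∎$$

**Theorem 2.** Lemma 3 gives the lower bound on $L^*$. Lemma 4 with $\xi=G^{2/3}J^{1/3}$, together with (2), gives $L^d\ge J-5\xi$. This suffices because $\xi\le G^{1/3}J^{2/3}$.

For the upper bounds, put $\eta=G/J\le1$, $b=\eta^{2/5}J\ge G$, and $\lambda=2+2\ln(1/\eta)$. Then

$$Q(b)\le\max\{1,(h^*/b)^2\}\,Q(h^*)\le\eta^{-4/5}J.$$

The last three terms of (1) therefore sum to $O(\eta^{2/5}\ln(e/\eta))J=O(\eta^{1/3})J$. Taking $h=h^*$ gives the bound on $L^d$.

Next, $B$ is nonempty, since otherwise $J\le M\le0.8G$. Draw $h$ with $\mathsf P(h\le y)=y^2/H^2$ on $[0,H]$, and offer the resulting menu. Averaging over the draw defines a mechanism. We have $\mathsf Eh=2H/3$ and $\mathsf P(Y_i\ge h)\le\sigma_i^2/H^2$. By (2), the first two terms of (1) average to at most

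$$2H/3+T/H^2+m(B^c)=H+m(B^c)\le\alpha J+G.\qquad∎$$

**Corollary 1.** For small $\epsilon$, we have $B=[n]$, and $J\sim J_0$ is of order $\epsilon^{2/3}$. Meanwhile,

$$G\le\int_0^\infty\min\{\sigma,Me^{-s^2/2}\}\,ds=O\big(\epsilon\sqrt{\ln(1/\epsilon)}\big).$$

Theorem 2 gives (a).

Now suppose that, in a deterministic mechanism, every allocated set omitting product $i$ omits a total mean margin of at least $\tilde m_i$. Assume that its loss is below $\frac12\min_im_i$, since otherwise the bound (8) below is immediate. Take $\xi=\sigma^{5/6}$ in the proof of Lemma 4. For small $\epsilon$, we have $I=[n]$ and $\ell(w^i)\ge\tilde m_i-h$. Thus (5) holds with $\tilde m_i$ in place of $m_i$, and

$$L\ge(1-o(1))\Big(\tfrac{27}4\sum_i\tilde m_i\sigma_i^2\Big)^{1/3}.\tag{8}$$

Taking $\tilde m_i=(n-1)m_1$ proves (d).

For (b), we may break ties in the seller's favor, which makes the loss additive over clusters. Apply (8) to a single cluster $C$ with $\tilde m_i=m(C)$. Conversely, the price $\mu(C)-h$ with $0<h\le m(C)$ loses at most $h+m(C)\sigma^2(C)/h^2$. Minimizing over $h$ proves (b).

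For (c), compare $\sum_C(m(C)\sigma^2(C))^{1/3}$ with $(\sum_im_i\sigma_i^2)^{1/3}$. For $n\ge2$, the former is strictly larger for every partition. For the partition into singletons, the ratio is at most $n^{2/3}$ by Hölder's inequality. For identical products, the ratio is $n^{-1/3}\sum_C|C|^{2/3}$, whose minimum is $n^{1/3}$. In the last example, each singleton contributes $\epsilon^{2/3}$ and each larger cluster contributes at least $n\epsilon^{2/3}$. The minimum ratio is therefore $n^{2/3}$. ∎

### A.4. Proof of Theorem 3

The variables $Y_i=\mu_i-V_i$ have mean zero and are at most $a$. Bernstein's inequality (Boucheron et al. 2013, chapter 2) gives

$$\mathsf P\Big(\sum_iY_i\ge d\Big)\le\exp\Big(-\frac{d^2}{2\sigma^2+2ad/3}\Big).$$

For $d=\sigma\sqrt{\ln n}+(a/3)\ln n$, this is at most $n^{-1/2}$. For large $n$, the stated bundle price thus loses at most $d+Mn^{-1/2}\sim\sigma\sqrt{\ln n}$.

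For the lower bound, consider a mechanism with loss $L\le\sqrt n\ln n$, since otherwise there is nothing to prove. Fix $\epsilon\in(0,1)$, and put $k=\sqrt{(1-\epsilon)\ln n}$ and $\theta=k/\sigma$. Let the $W_i$ be independent gamma variables with means $m_i$ and scales $\beta_i\le a^3$. Then $W$ is admissible. Put $W_i'=W_i/(1+\theta\beta_i)$. The law of $W'$ has density $e^{\Lambda}$ with respect to the law of $W$, where

$$\Lambda(w)=\sum_i\Big[\frac{m_i}{\beta_i}\ln(1+\theta\beta_i)-\theta w_i\Big].$$

Since $\ln(1+y)-y/(1+y)\le y^2/2$ for $y\ge0$, we have $\mathsf E\Lambda(W')\le k^2/2$.

Let $\Omega=\{w:\sum_iw_i\ge\mathsf E\sum_iW_i'-\sigma\sqrt k\}$. On $\Omega$, we have $\Lambda\le k^2/2+k^{3/2}$. Chebyshev's inequality gives $\mathsf P(W'\notin\Omega)\le1/k$. Outside $\Omega$, (3) and Lemma 1 give $\ell(w)\le u(0)+\sum_iw_i\le L+M$. Hence

$$\mathsf E\,\ell(W')\le Le^{k^2/2+k^{3/2}}+(L+M)/k=o(n).$$

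Finally, $W_i-W_i'=\theta\beta_iW_i'$, so (3) gives $u(W)\ge\sum_i(W_i-W_i')-\theta a^3\ell(W')$. Taking expectations and using $\sigma^2\ge n/a^2$,

$$L\ge\mathsf E\,u(W)\ge\sum_i\frac{\theta\sigma_i^2}{1+\theta\beta_i}-o(\theta n)=(1-o(1))\,k\sigma.$$

Let $\epsilon\to0$. ∎

### A.5. Proofs of Theorems 4 and 5

Put $k_i=\ln(e+\beta_i/\Gamma)\ge1$, so that $\sum_im_i/k_i=\Gamma$.

**Theorem 4, lower bound.** Fix $F\in\mathscr F$. Let $W_i=V_i-c_i$, $\nu_i=\mathsf E\min\{W_i^+,\Gamma\}$, and $\nu=\sum_i\nu_i$.

The first mechanism sells each product separately at cost plus a random markup $y$. The markup has density $1/(2k_iy)$ on $[\Gamma,U_i]$, where $U_i=\Gamma e^{2k_i}$. Because $m_i\le k_i\Gamma$ and $\beta_i\le e^{k_i}\Gamma$, we have $U_i\ge m_i+\beta_i$. Thus $\mathsf E(W_i-U_i)^+\le\sigma_i^2/(4\beta_i)=m_i/4$. The expected profit is

$$\sum_i\frac{\mathsf E\min\{W_i^+,U_i\}-\nu_i}{2k_i}\ge\frac{3\Gamma}8-\frac\nu2,$$

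which is at least $\Gamma/8$ if $\nu\le\Gamma/2$.

The second mechanism charges a fee $\Gamma/4$ for the right to buy any products at cost. The sum $\sum_i\min\{W_i^+,\Gamma\}$ has mean $\nu$ and variance at most $\Gamma\nu$. If $\nu>\Gamma/2$, the one-sided Chebyshev inequality shows that the sum exceeds $\nu/2>\Gamma/4$ with probability at least $1/9$. The expected profit is then at least $\Gamma/36$.

Neither mechanism ever has a negative profit. Using them with probabilities $8/44$ and $36/44$ guarantees $\Gamma/44$.

**Theorem 4, upper bound.** Call $i$ *heavy* if $\beta_i\ge3\Gamma$. For other products, $k_i\le2$, and we set $W_i=m_i$.

For heavy $i$, let $\underline w_i=\max\{\Gamma,m_i\}\le k_i\Gamma$. Then $\beta_i/\underline w_i\ge e^{k_i}/(2k_i)\ge\max\{1,e^{k_i/2-1}\}$. Therefore

$$r_i:=\frac{m_i}{1+\ln(\beta_i/\underline w_i)}\le\min\{m_i,\;2m_i/k_i\}.$$

Let these $W_i$ be independent and supported on $\{0\}\cup[\underline w_i,\beta_i]$, with

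$$\mathsf P(W_i\ge y)=r_i/\max\{y,\underline w_i\}\qquad(0<y\le\beta_i).$$

Then $\mathsf EW_i=m_i$ and $\mathsf EW_i^2\le\beta_im_i=\sigma_i^2$, so $W$ is admissible. By Lemma 1, it suffices to show that $\mathsf E\,\pi(W)\le6\Gamma$ for every mechanism.

For heavy $i$, put $\tau_i(w)=x_i(w)w_i-u(w)+u(0,w_{-i})\ge0$. For fixed $w_{-i}$, this is the payment of a single-product mechanism in which type zero pays nothing. Its expectation is at most the best posted-price revenue (Myerson 1981), which is $r_i$. Also $\pi(w)\le\tau_i(w)+\sum_{l\ne i}w_l$. Apply this inequality to the heavy product with the largest $W_i$. If there is no heavy product, simply use $\pi(W)\le M\le2\Gamma$.

Given $W_l=y>0$ for a heavy product $l$, the probability that another heavy product has value at least $y$ is at most $2\Gamma/y$. The expected contribution of $l$ to $\sum_{l\ne i}W_l$ is therefore at most $2\Gamma\,\mathsf P(W_l>0)\le2r_l$. Altogether,

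$$\mathsf E\,\pi(W)\le3\sum_{i\text{ heavy}}r_i+\sum_{i\text{ not heavy}}m_i\le6\Gamma.\qquad∎$$

**Theorem 5.** With zero costs, $\mathrm{OPT}(F)\le M$. Hence $\rho^*\ge\Pi^*/M$, and Theorems 1 and 4 give the lower bound.

For the upper bound, take the vector $W$ just constructed. For heavy $i$, its marginal $F_i$ is a mixture of the laws on $\{0,y_i\}$ with mean $m_i$, where $y_i\in[\underline w_i,\beta_i]$ has the mixing distribution $y\,F_i(dy)/m_i$. Thus the law of $W$ is a mixture of admissible product laws $F'$, under each of which separate prices earn exactly $M$.

Perturb $F'$ as in Lemma 1 to obtain $F'_\epsilon\in\mathscr F$. Then $\mathrm{OPT}(F'_\epsilon)\ge(1-\epsilon)M$. A mechanism that guarantees a ratio $\rho\ge0$ satisfies

$$\rho(1-\epsilon)M\le\mathsf E_{F'_\epsilon}[\pi]\le M-(1-\epsilon)^n\,\mathsf E_{F'}[\ell].$$

Letting $\epsilon\to0$ gives $\rho M\le\mathsf E_{F'}[\pi]$. Averaging over $F'$ gives $\rho M\le\mathsf E\,\pi(W)\le6\Gamma$. ∎

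## References

Armstrong M (1999) Price discrimination by a many-product firm. *Rev. Econom. Stud.* 66(1):151–168.

Babaioff M, Immorlica N, Lucier B, Weinberg SM (2014) A simple and approximately optimal mechanism for an additive buyer. *Proc. 55th IEEE Sympos. Foundations Comput. Sci.*, 21–30.

Boucheron S, Lugosi G, Massart P (2013) *Concentration Inequalities* (Oxford University Press, Oxford, UK).

Carrasco V, Luz VF, Kos N, Messner M, Monteiro PK, Moreira H (2018) Optimal selling mechanisms under moment conditions. *J. Econom. Theory* 177:245–279.

Carroll G (2017) Robustness and separation in multidimensional screening. *Econometrica* 85(2):453–488.

Che Y-K, Zhong W (2025) Robustly optimal mechanisms for selling multiple goods. *Rev. Econom. Stud.* arXiv:2105.02828.

Chen H, Hu M, Perakis G (2022) Distribution-free pricing. *Manufacturing Service Oper. Management* 24(4):1939–1958.

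Chu CS, Leslie P, Sorensen A (2011) Bundle-size pricing as an approximation to mixed bundling. *Amer. Econom. Rev.* 101(1):263–303.

Deb R, Roesler A-K (2024) Multi-dimensional screening: Buyer-optimal learning and informational robustness. *Rev. Econom. Stud.* arXiv:2105.12304.

Dudley RM (1967) The sizes of compact subsets of Hilbert space and continuity of Gaussian processes. *J. Functional Anal.* 1(3):290–330.

Frick M, Iijima R, Ishii Y (2024) Multidimensional screening with precise seller information. Working paper.

Fuk DK, Nagaev SV (1971) Probability inequalities for sums of independent random variables. *Theory Probab. Appl.* 16(4):643–660.

Giannakopoulos Y, Poças D, Tsigonias-Dimitriadis A (2023) Robust revenue maximization under minimal statistical information. *ACM Trans. Econom. Comput.* arXiv:1907.04220.

Hart S, Nisan N (2017) Approximate revenue maximization with multiple items. *J. Econom. Theory* 172:313–347.

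Li X, Yao AC-C (2013) On revenue maximization for selling multiple independently distributed items. *Proc. Natl. Acad. Sci. USA* 110(28):11232–11237.

Li Z, Prokhorov A (2024) Improved semi-parametric bounds for tail probability and expected loss: Theory and applications. arXiv:2404.02400.

Ma W, Simchi-Levi D (2015) Reaping the benefits of bundling under high production costs. arXiv:1512.02300.

Montgomery-Smith SJ (1990) The distribution of Rademacher sums. *Proc. Amer. Math. Soc.* 109(2):517–522.

Myerson RB (1981) Optimal auction design. *Math. Oper. Res.* 6(1):58–73.

van Eck TSG, Kleer P, van Leeuwaarden JSH (2025) Robust optimality of bundling goods beyond finite variance. arXiv:2510.04343.
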